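# A short proof of the asymptotic representation for a rank kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short proof is given of the Ćwik–Mielniczuk representation for a kernel density estimator computed from the ranks of one sample in two pooled samples. The estimator is written as a weighted sum of sample labels, and Hoeffding's inequality is applied to this sum. The kernel is never differentiated. As in the original theorem, the estimated density is Lipschitz near a fixed interior point, the kernel has compact support, the sample proportion converges at least at the root-$m$ rate ($m$ is the size of the first sample), and the bandwidth $b_m\to0$ is deterministic. The argument covers Lipschitz kernels if $mb_m^2/\log m\to\infty$, and kernels of bounded variation if $mb_m^2/\log^2m\to\infty$. Each case contains the original theorem.

**Keywords:** Rank discrimination; Kernel density estimator; Asymptotic representation; Induced order statistics; Hoeffding's inequality

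## 1. Introduction

This paper concerns the kernel estimator that Behnen et al. (1983) built from the ranks of one sample in a pooled sample. Ćwik and Mielniczuk (1995) used it to construct a discriminant rule invariant under increasing transformations of the data. Their main result, Theorem 3.1, approximates the estimator by a linear combination of two ordinary kernel estimators based on independent observations. It describes the effect of the dependence between ranks and underlies their choice of bandwidth.

Their proof expands the kernel to the second order, as Stute (1984) did for a nearest neighbour regression estimator. The quadratic term is bounded separately. The linear term is a double sum over the observations. It is replaced by an integral through a mean square calculation involving covariances of the empirical process, and is then integrated by parts. We know of no other proof of this theorem. For the related problem in which one sample is transformed by the empirical distribution function of the other, see Cao et al. (2000) and Handcock and Janssen (2002).

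After fixing notation (Section 2), we state the representation under weaker assumptions (Section 3) and prove it without any of these steps (Appendix). Order the pooled sample and label each observation 1 or 0 according to its origin. The error caused by using ranks is a sum of these labels, with weights depending only on the ordered values. In this sum the labels may be replaced by a constant, at a cost controlled by Hoeffding's inequality and the Lipschitz condition on the density. It remains to add up the weights. This is immediate because the pooled ranks are $1,\dots,N$, and it produces the two correction terms of the representation.

The ingredients are classical. Conditional independence of induced order statistics, and their splitting into a conditional mean and a residual, go back to Bhattacharya (1974); Yang (1981) used such statistics in kernel regression. Viewing the labels of two samples as independent Bernoulli variables conditioned on their sum is a device of Bickel and van Zwet (1978), akin to the rejective sampling of Hájek (1964). Closest in spirit is van Zwet (1982), who reduces asymptotic normality of a two-sample linear rank statistic to that of a linear function of order statistics. Removing a conditioning by dividing by its probability is familiar from random graphs (cf. Janson et al. (2000), Chapter 1). Our contribution is to show that these ideas together give the representation in a few lines.

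Like the original theorem, our results concern a fixed interior point and a deterministic bandwidth. Boundary points and data-dependent bandwidths are not treated.

## 2. Definitions

Consider independent i.i.d. samples $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ from absolutely continuous distribution functions $F_1$ and $F_2$ on the line. Their empirical distribution functions are $F_{1m}$ and $F_{2n}$. The size $n=n(m)$ is deterministic. We write $N=m+n$ and suppose that $\pi_m=m/N\to\pi\in(0,1)$ as $m\to\infty$. Put

$$H=\pi F_1+(1-\pi)F_2,\qquad H_N=\pi_mF_{1m}+(1-\pi_m)F_{2n}.$$

Since $H$ is continuous, the mixture of the laws of $H(X_1)$ and $H(Y_1)$ with weights $\pi$ and $1-\pi$ is uniform. These laws therefore have densities $\bar f_1,\bar f_2\ge0$, which we choose so that

$$\pi\bar f_1+(1-\pi)\bar f_2=1\quad\text{on }[0,1].\tag{2.1}$$

A kernel is a probability density $K$ on the line. For a bandwidth $b=b_m>0$, the rank estimator of $\bar f_1$ is

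$$\hat f_1(x)=\frac1{mb}\sum_{i=1}^m\left\{K\Big(\frac{x-H_N(X_i)}b\Big)+K\Big(\frac{x+H_N(X_i)}b\Big)+K\Big(\frac{x+H_N(X_i)-2}b\Big)\right\}.\tag{2.2}$$

It will be compared with the ordinary kernel estimators

$$T_1=\frac1{mb}\sum_{i=1}^mK\Big(\frac{x-H(X_i)}b\Big),\qquad T_2=\frac1{nb}\sum_{j=1}^nK\Big(\frac{x-H(Y_j)}b\Big).$$

The total variation of a function $g$ on the line is denoted by $V(g)$.

## 3. The asymptotic representation

**Theorem 3.1** *Fix $0<x<1$. Suppose that $\bar f_1$ is Lipschitz near $x$, that the kernel $K$ is Lipschitz and has compact support, and that $|\pi_m-\pi|=O(m^{-1/2})$. If the deterministic bandwidths satisfy $b_m\to0$ and $mb_m^2/\log m\to\infty$, then*

$$\hat f_1(x)=T_1-\pi\bar f_1(x)(T_1-1)-(1-\pi)\bar f_1(x)(T_2-1)+o_p\big((mb_m)^{-1/2}\big).\tag{3.1}$$

The Appendix contains the proof.

**Remark 1** Ćwik and Mielniczuk (1995) obtain (3.1) for compactly supported kernels with a bounded second derivative, when $|\pi_m-\pi|=o(m^{-1/2})$, $b_m\to0$ and $mb_m^3\to\infty$. Such a kernel is Lipschitz, and such bandwidths eventually satisfy $mb_m^2\ge m^{1/3}$. Their theorem is thus a special case of Theorem 3.1.

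They also point out that their argument excludes the uniform kernel. Changing one estimate in the present proof removes this restriction.

**Theorem 3.2** *Theorem 3.1 remains true with "$K$ is Lipschitz" replaced by "$V(K)<\infty$", provided that $mb_m^2/\log^2m\to\infty$.*

**Corollary 1** *In the setting of either theorem,*

$$(mb_m)^{1/2}\big(\hat f_1(x)-ET_1\big)\xrightarrow{\mathscr L}N\Big(0,\ \bar f_1(x)\big(1-\pi\bar f_1(x)\big)\int K^2\Big).$$

**Proof** Put $y=\bar f_1(x)$. By (2.1), $\pi ET_1+(1-\pi)ET_2=1$ for large $m$. Hence (3.1) reads

$$\hat f_1(x)-ET_1=(1-\pi y)(T_1-ET_1)-(1-\pi)y(T_2-ET_2)+o_p\big((mb)^{-1/2}\big).$$

After multiplication by $(mb)^{1/2}$, the main part is a sum of independent centred variables, uniformly bounded by $O((mb)^{-1/2})$. We have $mb\operatorname{Var}T_1\to y\int K^2$ and $nb\operatorname{Var}T_2\to\bar f_2(x)\int K^2$. The variance of the sum therefore tends to

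$$\big\{(1-\pi y)^2y+\pi(1-\pi)y^2\bar f_2(x)\big\}\int K^2=y(1-\pi y)\int K^2 .$$

Apply Lindeberg's theorem, or Chebyshev's inequality if this limit is zero. ∎

**Remark 2** The variance printed in Corollary 1 of Ćwik and Mielniczuk (1995) has the additional factor $1+(1-2\pi)y$. It arises because the variance of $T_2$ is normalized there by $mb$ instead of $nb$. The two formulas agree for $\pi=1/2$, the value used for their bandwidths and simulations.

## Appendix

We use three textbook facts.

(a) *The Dvoretzky–Kiefer–Wolfowitz (1956) inequality.* If $G_l$ is the empirical distribution function of $l$ i.i.d. observations from $G$, then $P(\sup|G_l-G|>t)\le Ce^{-2lt^2}$ for $t>0$, with an absolute constant $C$. We need only the consequence $\sup|G_l-G|=O_p(l^{-1/2})$.

(b) *Hoeffding's (1963) inequality.* For independent $\{0,1\}$-valued variables $\xi_i$, constants $d_i$ and $t>0$,

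$$P\Big(\Big|\sum(\xi_i-E\xi_i)d_i\Big|>t\Big(\sum d_i^2\Big)^{1/2}\Big)\le2e^{-2t^2}.$$

(c) *The de Moivre–Laplace local limit theorem*, in the following weak form. If $S$ is binomial $(N,\pi)$ and the integers $m$ satisfy $m-N\pi=O(N^{1/2})$, then $P(S=m)\ge cN^{-1/2}$ for some $c>0$ and all large $N$.

The values $H(X_1),\dots,H(X_m),H(Y_1),\dots,H(Y_n)$ are almost surely distinct. Arrange them as $U_1<\dots<U_N$. Let $\xi_i=1$ if $U_i$ comes from the first sample, and $\xi_i=0$ otherwise. All sums below run from $1$ to $N$.

**Lemma** *Let $|\pi_m-\pi|=O(m^{-1/2})$, and for each $m$ let $d_1,\dots,d_N$ be Borel functions of $(U_1,\dots,U_N)$. Then the probability of the event*

$$B=\Big\{\Big|\sum\big(\xi_i-\pi\bar f_1(U_i)\big)d_i\Big|>\Big(\log N\sum d_i^2\Big)^{1/2}\Big\}$$

*tends to zero.*

**Proof** Under an auxiliary probability $Q$, draw $N$ independent uniform points from $[0,1]$. Label them independently, giving a point at $u$ the label 1 with probability $\pi\bar f_1(u)$ and the label 0 otherwise. Sort the points, with their labels, to obtain $(U_i,\xi_i)_{i\le N}$. Given the points, the $d_i$ are constants and the $\xi_i$ are independent with means $\pi\bar f_1(U_i)$. Thus $Q(B)\le2N^{-2}$ by (b).

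Before sorting, the labels are i.i.d. with mean $\pi$, so their sum $S$ is binomial $(N,\pi)$. Given these labels, the points are independent. By (2.1), they have density $\bar f_1$ when labelled 1 and $\bar f_2$ when labelled 0. Hence, given $S=m$, the sorted sequence has exactly the law that it has in the two-sample model. By (c),

$$P(B)=Q(B\mid S=m)\le\frac{Q(B)}{Q(S=m)}=O(N^{-3/2}).\qquad∎$$

**Proof of Theorem 3.1.** Let $K$ vanish outside $[-A,A]$, and put

$$k(t)=\frac1bK\Big(\frac{x-t}b\Big),\qquad d_i=k(i/N)-k(U_i).$$

Take $m$ so large that $Ab<\min(x,1-x)$. Then $\int_0^1k=1$ and the two reflected terms in (2.2) vanish. The observation with $H$-value $U_i$ has $H_N$-value $i/N$. Therefore $\hat f_1(x)-T_1=m^{-1}\sum\xi_id_i$, which we split as

$$\begin{aligned}\hat f_1(x)-T_1&=\frac{\pi\bar f_1(x)}m\sum d_i+\frac\pi m\sum\big(\bar f_1(U_i)-\bar f_1(x)\big)d_i+\frac1m\sum\big(\xi_i-\pi\bar f_1(U_i)\big)d_i\\&=J_0+J_1+J_2.\end{aligned}\tag{A.1}$$

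The term $J_0$ gives the corrections in (3.1). Indeed, comparing a Riemann sum with its integral yields $|\sum k(i/N)-N|\le V(k)=V(K)/b$, while $\sum k(U_i)=mT_1+nT_2$. Thus

$$J_0=-\pi\bar f_1(x)(T_1-1)-\frac{\pi n}m\bar f_1(x)(T_2-1)+O\big((mb)^{-1}\big).$$

Here $\pi n/m=1-\pi+O(m^{-1/2})$. Also $T_2=O_p(1)$, since $T_2\ge0$ and $ET_2\le1/(1-\pi)$ by (2.1). Replacing $\pi n/m$ by $1-\pi$ therefore costs $O_p(m^{-1/2})$. Both errors are $o_p((mb)^{-1/2})$, and it remains to show the same for $J_1$ and $J_2$.

By (a),

$$\Delta:=\max_i|U_i-i/N|\le\sup|F_{1m}-F_1|+\sup|F_{2n}-F_2|+|\pi_m-\pi|=O_p(m^{-1/2}).$$

Since $mb^2\to\infty$, we have $\Delta\le b$ with probability tending to one. On this event,

$$d_i\ne0\quad\text{implies}\quad|U_i-x|\le(A+1)b\ \text{ and }\ |i/N-x|\le(A+1)b.\tag{A.2}$$

So only $O(mb)$ of the $d_i$ are nonzero. Each satisfies $|d_i|\le L\Delta/b^2$, where $L$ is the Lipschitz constant of $K$. Consequently,

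$$\sum|d_i|=O_p(m^{1/2}b^{-1}),\qquad\sum d_i^2=O_p(b^{-3}).\tag{A.3}$$

By (A.2), $\bar f_1(U_i)-\bar f_1(x)=O(b)$ uniformly over the nonzero terms of $J_1$. The first bound in (A.3) then gives $J_1=O_p(m^{-1/2})$. The second bound and the Lemma give

$$J_2=O_p\Big(\frac{(\log m)^{1/2}}{mb^{3/2}}\Big)=(mb)^{-1/2}\,O_p\Big(\Big(\frac{\log m}{mb^2}\Big)^{1/2}\Big).$$

Both terms are $o_p((mb)^{-1/2})$, which proves (3.1). ∎

**Proof of Theorem 3.2.** Apart from ensuring $V(K)<\infty$, the Lipschitz condition on $K$ was used only for (A.3). Let $v(t)$ be the variation of $k$ on $(-\infty,t]$, and let $r=\lceil N\Delta\rceil$. Then

$$|d_i|\le v\Big(\frac{i+r}N\Big)-v\Big(\frac{i-r}N\Big)\le\frac{V(K)}b .$$

When the middle expression is summed over $i$, each increment $v((j+1)/N)-v(j/N)$ is counted at most $2r$ times. Hence

$$\sum|d_i|\le\frac{2rV(K)}b=O_p(m^{1/2}b^{-1}),\qquad\sum d_i^2\le\frac{V(K)}b\sum|d_i|=O_p(m^{1/2}b^{-2}).$$

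The treatment of $J_0$ and $J_1$ is unchanged, and the Lemma gives

$$J_2=(mb)^{-1/2}\,O_p\Big(\Big(\frac{\log^2m}{mb^2}\Big)^{1/4}\Big)=o_p\big((mb)^{-1/2}\big).\qquad∎$$

## References

Behnen, K., Neuhaus, G. and Ruymgaart, F. (1983), Two sample rank estimators of optimal nonparametric score-functions and corresponding adaptive rank statistics, *Ann. Statist.*, **11**, 1175–1189.

Bhattacharya, P.K. (1974), Convergence of sample paths of normalized sums of induced order statistics, *Ann. Statist.*, **2**, 1034–1039.

Bickel, P.J. and van Zwet, W.R. (1978), Asymptotic expansions for the power of distributionfree tests in the two-sample problem, *Ann. Statist.*, **6**, 937–1004.

Cao, R., Janssen, P. and Veraverbeke, N. (2000), Relative density estimation with censored data, *Canad. J. Statist.*, **28**, 97–111.

Ćwik, J. and Mielniczuk, J. (1995), Nonparametric rank discrimination method, *Comput. Statist. Data Anal.*, **19**, 59–74.

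Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956), Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator, *Ann. Math. Statist.*, **27**, 642–669.

Hájek, J. (1964), Asymptotic theory of rejective sampling with varying probabilities from a finite population, *Ann. Math. Statist.*, **35**, 1491–1523.

Handcock, M.S. and Janssen, P. (2002), Statistical inference for the relative density, *Sociol. Methods Res.*, **30**, 394–424.

Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58**, 13–30.

Janson, S., Łuczak, T. and Ruciński, A. (2000), *Random Graphs*, New York: Wiley.

Stute, W. (1984), Asymptotic normality of nearest neighbor regression function estimates, *Ann. Statist.*, **12**, 917–926.

van Zwet, W.R. (1982), *Ranks and order statistics*, Report SW 88/82, Amsterdam: Mathematisch Centrum.

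Yang, S.S. (1981), Linear functions of concomitants of order statistics with application to nonparametric estimation of a regression function, *J. Amer. Statist. Assoc.*, **76**, 658–662.
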